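# On a Cell-by-Cell Analysis of Biased Reservoir Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of an evolving data stream is often required to favor recent points. Aggarwal's biased reservoir achieves this in bounded space: with capacity $n$ and insertion probability $p_{in}$, it holds a point of age $k$ with probability close to $p_{in}e^{-\lambda k}$, where $\lambda=p_{in}/n$. We give a simpler proof of this theorem. Once the unused space is padded with blanks, the random choices of the algorithm *do not depend on the contents of the reservoir*, and the theorem follows by asking which point last wrote to a given cell. The proof gives the exact probability for all parameters and at all times, including the period in which the reservoir is filling. The same argument handles reductions of an integer capacity on a schedule fixed in advance. For a fixed capacity $n\ge2$, it also gives a variance bound for linear queries with non-negative terms.

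## 1. INTRODUCTION

Reservoir sampling [9] keeps a uniform sample of a stream whose length is unknown. When the stream evolves, such a sample soon has too few recent points to be useful. Aggarwal [1] proposed a replacement policy under which inclusion probabilities decay exponentially with age. This decay law is the main theorem of [1]. It appears there as Theorem 2.2 for deterministic insertions, and as Theorem 3.1 in general.

The policy consults the current fill level in order to decide whether a new point should displace an old one. The proof in [1], which is the simplest proof of the full statement known to us, follows one *point* through this process. It conditions on the fill level, computes an ejection probability from which that level cancels, splits survival into two cases, and multiplies the conditional probabilities over time.

Several related analyses exist. Efraimidis [3] describes the policy as a special case of Chao's weighted sampling plan. Hentschel, Haas and Tian [5] note that Chao's plan violates exponential decay while the sample is filling. They also give a short product argument for a Bernoulli scheme, which has no fixed capacity. Closest to our argument are the analyses of a buffer that is *already full*, where overwriting a random position leads to geometric lifetimes. This fact is used for caches by Berg and Hagersten [2], and for stream samples by Osborne, Lall and Van Durme [7] and by Fumagalli et al. [4]. Drawing a random position is a standard device [9], and Tangwongsan and Tirthapura [8] organize a sliding window sample slot by slot.

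We claim none of these ideas as new. Our observation is that the policy of [1] *is* random overwriting in a full buffer, provided that the buffer starts out full of blanks. This may be familiar to implementers, but we do not know of a published proof based on it. The original proof is already short, so the gain lies mainly in the steps that become unnecessary. We obtain the following:

- We prove the decay law in its full generality from a sequence of independent trials. The calculation has no conditioning on the fill level and no case analysis.
- The same calculation proves the law after capacity reductions (Theorem 3.3 of [1]), for integer capacities and a schedule fixed in advance. An example shows that the law can fail when reductions are triggered by the sample size.
- For a fixed capacity $n\ge 2$, looking at two cells shows that inclusions are non-positively correlated. The variance formula of [1], which assumes independence, is therefore valid as an upper bound for queries with non-negative terms.

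Section 2 contains the whole proof of the main theorem. Section 3 treats capacity reductions, Section 4 treats query estimation, and Section 5 concludes. No proof relies on a cited result.

## 2. RESERVOIR CELLS AND EXPONENTIAL BIAS

We identify each point with its arrival index. Let $S(t)$ be the sample after $t$ arrivals, and let $p(r,t)$ be the probability that $r\in S(t)$. The goal is to make $p(r,t)$ proportional to the bias function $e^{-\lambda(t-r)}$.

Fix an integer capacity $n\ge1$ and an insertion probability $p_{in}\in(0,1]$, and put $\lambda=p_{in}/n$. The following policy is Algorithm 3.1 of [1]. The choice $p_{in}=1$ gives Algorithm 2.1 of that paper.

ALGORITHM 2.1 (Aggarwal). *The sample is initially empty. Each arriving point is admitted with probability $p_{in}$, and is otherwise discarded. Let $F$ be the fraction of the capacity currently in use. With probability $F$, an admitted point replaces a uniformly chosen member of the sample. Otherwise it joins the sample and nothing is removed.*

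We state the main theorem in exact form, with the convention $0^0=1$.

THEOREM 2.1. *Under Algorithm 2.1, for all $1\le r\le t$,*

$$p(r,t)=p_{in}\,(1-\lambda)^{t-r}. \tag{1}$$

PROOF. Start with $n$ blank cells, and let each admitted point overwrite a uniformly random cell. This is Algorithm 2.1, since the chosen cell is occupied with probability $F$, and its occupant is then uniform in the sample.

The arrivals now act independently, and each writes to a given cell with probability $\lambda$. That cell holds $r$ at time $t$ exactly when arrival $r$ writes to it and the next $t-r$ arrivals do not. This has probability $\lambda(1-\lambda)^{t-r}$. Summing over the $n$ cells gives (1). □

The fill level appears only in recognizing the algorithm. The coin with bias $F$ merely reports whether a random cell is occupied, which explains why $F$ cancels in [1].

In [1], the right side of (1) is replaced by $p_{in}e^{-\lambda(t-r)}$ for small $\lambda$, without an error term. A classical inequality supplies one.

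COROLLARY 2.1. *Under Algorithm 2.1, a point of age $k=t-r$ satisfies*

$$1-k\lambda^2\;\le\;\frac{p(r,t)}{p_{in}e^{-\lambda k}}\;\le\;1. \tag{2}$$

*In particular, $|p(r,t)-p_{in}e^{-\lambda k}|\le p_{in}\lambda/e$ at every age.*

PROOF. From $1+x\le e^x$ at $x=\pm\lambda$, we have $1-\lambda^2\le(1-\lambda)e^{\lambda}\le1$. Raise this to the power $k$ and use $(1-\lambda^2)^k\ge1-k\lambda^2$. The last claim follows from $k\lambda e^{-\lambda k}\le1/e$. □

This completes the proof of Theorems 2.2 and 3.1 of [1]. If a prescribed rate $\mu>0$ must be met exactly, then (1) shows that it suffices to take $p_{in}=n(1-e^{-\mu})$, whenever this is at most 1. A calibration of this kind appears in [7].

## 3. SAMPLING WITH A SHRINKING CAPACITY

A cell is still blank at time $t$ with probability $(1-\lambda)^t$, so the reservoir fills slowly when $\lambda$ is small. The remedy in [1] is to begin with a large nominal capacity. The capacity, the insertion probability and the sample are later reduced by a common factor. In our description, this amounts to throwing away cells.

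To *thin* a sample of $m$ points by a factor $\rho\in(0,1]$ is to keep a uniformly random subset of size $\rho m$. If $\rho m$ is not an integer, we round it up or down at random so that the expected size is $\rho m$. (The rounding is left unspecified in [1].)

ALGORITHM 3.1. *Fix in advance a rate $\lambda>0$ and positive integers $n_0\ge n_1\ge\cdots$ with $n_0\lambda\le1$. Start with an empty sample. At step $t$, process the arrival as in Algorithm 2.1, with capacity $n_{t-1}$ and insertion probability $n_{t-1}\lambda$. Then thin the sample by the factor $n_t/n_{t-1}$.*

THEOREM 3.1. *Under Algorithm 3.1, for all $1\le r\le t$,*

$$p(r,t)=n_t\,\lambda\,(1-\lambda)^{t-r}. \tag{3}$$

PROOF. Use cells as before. Suppose that the capacity drops from $n$ to $\rho n$ while $m$ cells are occupied, and that thinning keeps $K$ points. Keep their cells together with $\rho n-K$ uniformly chosen blank cells. Since $\rho n$ is an integer, $\rho n-K$ is a rounding of $\rho(n-m)$ with mean $\rho(n-m)$. Hence it lies between $0$ and $n-m$, and every cell, blank or occupied, is kept with probability $\rho$ whatever the past.

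Now fix one of the $n_0$ original cells. It holds $r$ at time $t$ exactly when it is kept at all $t$ steps, arrival $r$ writes to it, and the next $t-r$ arrivals do not. While the cell remains, each arrival writes to it with probability $\lambda$ whatever the past. The thinning factors multiply to $n_t/n_0$, so the event has probability $(n_t/n_0)\,\lambda(1-\lambda)^{t-r}$. Summing over the $n_0$ cells gives (3). □

Corollary 2.1 carries over with $n_t\lambda$ in place of $p_{in}$. The case of a single reduction is Theorem 3.3 of [1], with the numbers of iterations fixed beforehand.

The *variable reservoir* scheme of [1] instead makes a reduction whenever the sample reaches a limit $n_{max}$. Theorem 3.1 does not cover such random times, and the decay law can fail for them.

OBSERVATION 3.1. *Start with $p_{in}=1$ and a capacity $n=1/\lambda$ divisible by 4. Whenever the sample reaches $n_{max}=2$ points, eject one at random and halve both $p_{in}$ and the capacity. As $\lambda\to0$, we have $p(2,3)\to3/8$ and $p(3,3)\to1/4$. Thus, for small $\lambda$, the older point is the more likely to be present.*

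PROOF. An overwrite of an occupied cell during the first three steps has probability $O(\lambda)$, so we may ignore it. After step 2, the sample is $\{1\}$ or $\{2\}$ with equal probability, and $p_{in}=1/2$. Point 3 is admitted and survives the resulting ejection with probability $1/4$. Otherwise the previous occupant stays. □

## 4. APPLICATION TO QUERY ESTIMATION

We return to Algorithm 2.1, and assume $n\ge2$. Consider a query $G(t)=\sum_{r\le t}a_r$, where the real number $a_r$ is the contribution of point $r$. Following [1], we use the unbiased Horvitz–Thompson estimator [6]:

$$H(t)=\sum_{r\in S(t)}\frac{a_r}{p(r,t)}.$$

Its variance depends on the inclusion probabilities of pairs, which can be read from two cells.

LEMMA 4.1. *Under Algorithm 2.1 with $n\ge2$, for all $1\le r<s\le t$,*

$$\Pr[r,s\in S(t)]=n(n-1)\lambda^2(1-\lambda)^{s-r-1}(1-2\lambda)^{t-s}\le p(r,t)\,p(s,t). \tag{4}$$

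PROOF. There are $n(n-1)$ ways to choose distinct cells for $r$ and $s$. Each of the two points must write to its cell. The $s-r-1$ arrivals between them must miss the first cell, and the last $t-s$ arrivals must miss both. This gives the equality. The inequality follows from (1), since $n-1\le n(1-\lambda)$ and $0\le1-2\lambda\le(1-\lambda)^2$. □

COROLLARY 4.1. *Under Algorithm 2.1 with $n\ge2$, if every $a_r$ is non-negative, then*

$$\mathrm{Var}[H(t)]\le\sum_{r=1}^t a_r^2\left(\frac1{p(r,t)}-1\right). \tag{5}$$

PROOF. The right side is the sum of the variances of the contributions of the individual points. By Lemma 4.1, every covariance is at most zero. □

Lemma 4.1 of [1] states (5) as an equality by treating the inclusions as independent. They are in general dependent, since the inequality in (4) is strict whenever $s<t$ or $p_{in}<1$. Corollary 4.1 shows that the formula is still a safe bound for counts, range counts and sums of non-negative values.

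## 5. CONCLUSIONS AND SUMMARY

Aggarwal's biased reservoir is an array of initially blank cells that are overwritten at random. Its exponential bias is the geometric law of the time since a cell was last written. One cell gives the main theorem for all parameters, and two cells give the pairwise inclusion probabilities. Discarding cells accounts for reductions of an integer capacity on a fixed schedule, while reductions triggered by the sample size need not preserve the law.
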